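# Minimax Regret in Amortized Linear Time for Online Loop-Free MDPs, after a Burn-In Polynomial in the Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much computation optimal regret requires in loop-free Markov decision processes (MDPs) with known transitions and adversarial costs. With $L$ layers, $T$ episodes and full information, mirror descent over occupation measures attains the minimax regret $\tilde O(L\sqrt T)$, but solves a convex program in every episode. The best known bound for one dynamic programming sweep per episode is $\tilde O(L^{3/2}\sqrt T)$. Dick, György and Szepesvári asked whether this trade-off is real.

We show that, against an oblivious adversary, the regret bound of mirror descent can be kept in expectation, up to a factor $1+\varepsilon$, with $\tilde O(L^2\sqrt T/\varepsilon)$ sweeps *in the entire run*. The number of states enters this count only through logarithms. Minimax regret therefore needs only linear average time per episode once $T$ exceeds $L^4$, up to logarithmic factors. For every $T$, linear average time suffices for regret $\tilde O(L\sqrt T+L^{5/3}T^{1/3})$.

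With burn-in $\tilde O(L^6)$, the minimax rate holds with high probability against adaptive adversaries, in linear expected average time. Under bandit feedback and oblivious costs, we obtain near-minimax regret in constant expected average time per transition, once $T$ is polynomially large in the size of the MDP.

## 1. Introduction

This paper concerns online learning in a finite episodic MDP whose costs are set by an adversary. The state space $\mathcal X$ consists of $L$ layers, and an episode visits one state in each. Let $\mathcal U$ be the set of state-action pairs and $d=|\mathcal U|$. The learner knows the transition kernel $P$. In episode $t$ it follows a policy $\pi_t$ and pays $\ell_t(u)\in[0,1]$ at each pair $u$ it visits. If $\mu^\pi(u)$ denotes the probability that $\pi$ visits $u$, the expected regret is

$$\mathbf R_T=\mathbb E\Big[\sum_{t=1}^T\langle \ell_t,\mu^{\pi_t}\rangle\Big]-\min_\pi\sum_{t=1}^T\langle\ell_t,\mu^\pi\rangle .$$

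Under *full information*, $\ell_t$ is revealed after the episode. Under *bandit feedback*, only the costs paid are revealed. Unless we say otherwise the adversary is oblivious, meaning that the costs are fixed in advance.

The size of the MDP is $m=d+{}$(the number of nonzero transition probabilities). A *sweep* is one backward and one forward pass through the MDP, and takes $O(m)$ time. We put

$$\Lambda=\max\{1,\ln(d/L)\},\qquad \mathcal L=\ln(3dT),$$

and $\tilde O$ hides powers of $\mathcal L$.

Two families of algorithms are known. The first goes back to Even-Dar et al. (2009) and spends a constant number of sweeps per episode. Under full information, Neu et al. (2010) and Wang & Dong (2020) obtained regret $\tilde O(L^2\sqrt T)$ at this cost. Schlisselberg et al. (2026) recently reached $O(L^{3/2}\sqrt{T\ln|\mathcal A|})$, where $|\mathcal A|$ is the number of actions.

The second family runs entropic mirror descent over occupation measures (Zimin & Neu, 2013; Dick et al., 2014). Its regret is $O(L\sqrt{T\Lambda})$, which is minimax optimal when $\Lambda\le L\ln|\mathcal A|$ and $T\ge\Lambda$ (Schlisselberg et al., 2026). The price is a Bregman projection after each episode. Dick et al. (2014) bounded its cost by $\tilde O(d^{3.5}T^{1/4}/\sqrt\beta)$, where $\beta$ is the smallest visitation probability of an exploration policy. They left open whether the regret of the second family can be combined with the speed of the first.

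We show that it can, on average over the run, as soon as $T$ exceeds $L^4$ up to logarithmic factors. The table lists the full-information bounds, with powers of $\mathcal L$ omitted.

| Method | Regret | Work in $T$ episodes, besides reading the costs |
|---|---|---|
| Neu et al. (2010); Wang & Dong (2020) | $L^2\sqrt T$ | $T$ sweeps |
| Schlisselberg et al. (2026) | $L^{3/2}\sqrt T$ | $T$ sweeps |
| Zimin & Neu (2013); Dick et al. (2014) | $L\sqrt T$ | $T$ convex programs |
| **Theorem 7** | $L\sqrt T$ | $L^2\sqrt T$ sweeps |
| **Corollary 8** | $L\sqrt T+L^{5/3}T^{1/3}$ | $T$ sweeps |

In a long run, our learner has optimal regret and does *less* planning than the first family. Up to logarithmic factors, the last row also improves on $L^{3/2}\sqrt T$ for all $T>L$, which is the whole range in which that bound is nontrivial.

The method plays an outdated mirror descent iterate most of the time. Occasionally it computes a recent change of the iterate and plays a magnified version of that change, so that the policy is up to date on average. The obstacle is that the magnified point need not be an occupation measure. Two observations overcome this.

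* A clipped magnification can be carried out on the policies themselves. Its bias is at most a multiple of their relative entropy, with no dependence on $d$.
* If the learner slightly overshoots, it gains a negative regret term that pays for this bias at every time scale.

The closest earlier algorithms are the lazy ones, which rarely change their decision (Kalai & Vempala, 2005; Geulen et al., 2010; Sherman & Koren, 2021). On general convex sets, their bounds on the number of changes grow polynomially with the dimension. For instance, Sherman & Koren obtain regret $O(\sqrt T+dT/N)$ with $N$ changes. Such bounds save work at the optimal regret only when $T$ exceeds a power of $d$.

Magnifying rarely computed corrections is the idea behind multilevel and randomized debiasing (Giles, 2008; Rhee & Glynn, 2015). Asi et al. (2021) applied it to proximal points. We need the estimate to be a playable policy, and this is what creates the bias.

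Our time bounds are totals over the run, and a single episode may take $\tilde O(L)$ sweeps. We do not settle the question for $T$ below $L^4$, or for uniformly ergodic MDPs.

Section 2 sets up the model. Section 3 develops the method for online linear optimization. Sections 4 and 5 apply it under full information and bandit feedback. All proofs are in the appendix.

## 2. Loop-Free MDPs as Online Linear Optimization Problems

### 2.1. Occupation Measures

In a loop-free stochastic shortest path (LF-SSP) problem, $\mathcal X$ is the disjoint union of $\mathcal X_1,\dots,\mathcal X_L$. An episode starts from a known distribution on $\mathcal X_1$. For $x\in\mathcal X_l$ with $l<L$, an action $a\in\mathcal A(x)$ leads to a state of $\mathcal X_{l+1}$ drawn from $P(\cdot|x,a)$. The episode ends after the action in layer $L$. We discard states that no policy can reach.

The set $K$ of occupation measures of Markov policies is a convex polytope, and each $\mu\in K$ has total mass $L$. Write $\mu(x)=\sum_a\mu(x,a)$. The policy $\pi_\mu(x,a)=\mu(x,a)/\mu(x)$, defined arbitrarily where $\mu(x)=0$, has occupation measure $\mu$. To *play* $\mu$ means to follow $\pi_\mu$. Learning in the MDP is thus online linear optimization over $K$.

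Let $K^\circ$ be the set of strictly positive elements of $K$. It contains the occupation measure of every policy with full support.

We count a real arithmetic operation, an evaluation of $\exp$ or $\ln$, and a uniform random draw as one step each.

### 2.2. Entropies

For $\mu\in K$ and $\nu\in K^\circ$, with $0\ln0=0$, define

$$R_c(\mu)=\sum_{x,a}\mu(x,a)\ln\pi_\mu(x,a),\qquad R_s(\mu)=\sum_x\mu(x)\ln\mu(x),$$

$$D_c(\mu,\nu)=\sum_{x,a}\mu(x,a)\ln\frac{\pi_\mu(x,a)}{\pi_\nu(x,a)},\qquad D_s(\mu,\nu)=\sum_x\mu(x)\ln\frac{\mu(x)}{\nu(x)} .$$

Both $R_c$ and $R_s$ are convex, and their Bregman divergences on $K$ are $D_c$ and $D_s$ (for $R_c$, see Neu et al., 2017).

By the chain rule, $D_c(\mu,\nu)$ is the relative entropy between the two trajectory distributions. It therefore bounds the relative entropy between the state distributions in each layer, so

$$0\le D_s(\mu,\nu)\le L\,D_c(\mu,\nu).\tag{1}$$

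We use the regularizer

$$R=\lambda R_c+R_s,\qquad 1\le\lambda\le L.\tag{2}$$

For $\lambda=1$ this is the usual negative entropy $\sum_u\mu(u)\ln\mu(u)$. It is at least $-L\ln(d/L)$, by the entropy bound in each layer and Jensen's inequality. Since $R_c,R_s\le0$, in general $-\lambda L\ln(d/L)\le R\le0$.

We also use the Hellinger distance $h(\mu,\nu)=\|\sqrt\mu-\sqrt\nu\|_2$. The inequality $a\ln(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$ gives $h^2\le D_c+D_s$. Scalar functions are applied to vectors coordinatewise.

## 3. Online Linear Optimization with Few Projections

In this section $K$ is any compact convex set and $K^\circ$ is a subset of it. Costs lie in a set $\mathcal F$. The regularizer $R$ satisfies $\sup_KR-\inf_KR\le D$.

### 3.1. Leaders and Extrapolators

The learner receives vectors $g_1,\dots,g_T$, which are the costs or estimates of them. For a step size $\eta>0$ let

$$S_s=\sum_{t\le s}g_t,\qquad F_s(w)=\langle S_s,w\rangle+R(w)/\eta .$$

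Mirror descent, in its follow-the-regularized-leader form, plays the minimizer of $F_{t-1}$ in round $t$. We replace exact minimization by two primitives, defined relative to a function $B:K\times K^\circ\to[0,\infty)$.

A point $z\in K^\circ$ is a **$\rho$-leader** of $F$ if

$$B(w,z)\le F(w)-F(z)+\rho\qquad\text{for all }w\in K.\tag{3}$$

A map $\mathrm{Ext}:K^\circ\times K^\circ\times[1,\infty)\to K$ is a **$\kappa$-extrapolator** if, for all arguments and all $\ell\in\mathcal F$,

$$\big\langle\ell,\ \mathrm{Ext}(w,z,A)-w-A(z-w)\big\rangle\le\kappa A^2B(w,z).\tag{4}$$

Fix a deterministic procedure that maps $S_s$ to a $\rho$-leader $w_s$ of $F_s$. The analysis refers to every $w_s$, but the algorithm computes only a few.

### 3.2. Multilevel Extrapolation

Fix $\varepsilon\in(0,1]$ and an integer $J\ge0$ with $2^J\le T$. For $0\le j\le J$ let

$$s(t,j)=2^j\lfloor(t-1)/2^j\rfloor,\qquad w_{t,j}=w_{s(t,j)} .$$

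Thus $w_{t,j}$ is the leader held in round $t$ by a learner who updates every $2^j$ rounds. In particular $w_{t,0}=w_{t-1}$.

Put $\alpha=\varepsilon/\max\{J,1\}$. For $j<J$ define

$$p_j=2^{j-J-2},\qquad\gamma_j=1+(J-1-j)\alpha,\qquad A_j=\frac{\gamma_j-\sum_{i<j}p_i}{p_j},$$

and let $p_J=1-\sum_{j<J}p_j$. Since $1\le\gamma_j\le2$, we have $1\le A_j\le2/p_j$.

**Algorithm.** In round $t$, draw a level $N_t$ with distribution $(p_0,\dots,p_J)$.

* If $N_t=J$, play $w_{t,J}$.
* If $N_t=j<J$, play $\mathrm{Ext}(w_{t,j+1},w_{t,j},A_j)$.

Section 3.3 specifies the joint distribution of the levels. The mean play is

$$y_t=p_Jw_{t,J}+\sum_{j<J}p_j\,\mathrm{Ext}(w_{t,j+1},w_{t,j},A_j).$$

The weights are chosen so that exact extrapolation would give the mean

$$v_t=w_{t,0}+\alpha\sum_{j<J}(w_{t,0}-w_{t,j}).$$

This is the current leader plus a small overshoot. It need not lie in $K$.

To state the guarantee, define

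$$G(a,b)=F_b(w_a)-F_b(w_b),\qquad \Gamma_0=\sum_{t=1}^TG(t-1,t),\qquad \Gamma_0^+=\max\{\Gamma_0,0\},$$

$$\Delta_{t,j}=G\big(s(t,j+1),s(t,j)\big)+2\rho,\qquad W=\sum_{t=1}^T\sum_{j<J}2^{-j}\Delta_{t,j}.$$

By (3), $G\ge-\rho$ and $\Delta_{t,j}\ge B(w_{t,j+1},w_{t,j})\ge0$. The quantity $\Gamma_0$ is the usual stability term of mirror descent, and $W$ measures how far the leaders move across all time scales.

**Lemma 1.** *For all $g_1,\dots,g_T$, all $\ell_1,\dots,\ell_T\in\mathcal F$ and all $w\in K$,*

$$\sum_{t=1}^T\langle g_t,v_t-w\rangle\le\frac D\eta+(1+\varepsilon)\Gamma_0^+-\alpha W+11\rho T,\tag{5}$$

$$\sum_{t=1}^T\langle\ell_t,y_t-v_t\rangle\le16\kappa2^JW.\tag{6}$$

The term $W$ may be large, but it appears with opposite signs in the two inequalities. Adding them, and noting that $W=0$ when $J=0$, proves the following.

**Theorem 2.** *If $g_t=\ell_t\in\mathcal F$ and $16\kappa J2^J\le\varepsilon$, then for every $w\in K$,*

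$$\sum_{t=1}^T\langle\ell_t,y_t-w\rangle\le\frac D\eta+(1+\varepsilon)\Gamma_0^++11\rho T .$$

### 3.3. Scheduling the Levels

The **block schedule** divides time into $n=\lceil T/2^J\rceil$ blocks of length $2^J$ and proceeds as follows.

1. Label the residues modulo $2^{J+1}$. For each $j<J$, give label $j$ to $2^j$ residues. Give label $J$ to the remaining $2^J+1$.
2. Draw one uniform residue $U$. Block $i$ receives the label of $i+U$.
3. In round $t$, toss a fresh fair coin $\xi_t\in\{0,1\}$. If $\xi_t=1$, set $N_t=J$. Otherwise let $N_t$ be the label of the current block.

In a block with label $j$, a leader is computed every $2^j$ rounds.

The **independent schedule** draws a fresh $N_t$ in each round and computes leaders on demand from stored values of $S_s$.

Under either schedule, each $N_t$ has distribution $(p_0,\dots,p_J)$.

**Lemma 3.** *The block schedule computes at most $(J+2)n/2$ leaders in expectation, and never more than $(J+2)(n/2+2^J)$. The independent schedule computes $O(T2^{-J/2})$ leaders in expectation.*

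## 4. Learning under Full Information in LF-SSP

We return to the MDP, with $\mathcal F=[0,1]^d$, the regularizer (2), and

$$D=\lambda L\Lambda,\qquad B=(\lambda/\eta)D_c .$$

Throughout, $F(\mu)=\langle S,\mu\rangle+R(\mu)/\eta$ for some vector $S\ge0$.

### 4.1. Computing Leaders

As in Dick et al. (2014), the projection is carried out by a second mirror descent. We give it the regularizer $R_c$, so that each step is a soft dynamic program (Neu et al., 2017; Moreno et al., 2024).

Start from the uniform policy $\pi^0$. Given $\pi^k$, compute its occupation measure $\mu^k$ by a forward pass. With $b=\lambda+L$, compute by a backward pass

$$\begin{aligned}
c_k(x,a)&=\eta S(x,a)+\ln\mu^k(x)-L\ln\pi^k(x,a),\\
Q(x,a)&=c_k(x,a)+\textstyle\sum_{x'}P(x'|x,a)V(x'),\\
V(x)&=-b\ln\textstyle\sum_ae^{-Q(x,a)/b},\\
\pi^{k+1}(x,a)&=e^{(V(x)-Q(x,a))/b}.
\end{aligned}\tag{7}$$

The sum over $x'$ is zero in the last layer. Each iteration is one sweep.

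**Lemma 4.** *The measure $\mu^k$ is a $\rho$-leader of $F$ whenever*

$$k\ge\Big(1+\frac L\lambda\Big)\ln\Big(2+\frac{L(2\lambda\ln d+\eta\|S\|_\infty)}{\eta\rho}\Big).$$

The proof is the relative smoothness argument of Bauschke et al. (2017) and Lu et al. (2018), applied to (1). It needs no lower bound on visitation probabilities.

Approximate leaders inherit the usual stability of entropic mirror descent.

**Lemma 5.** *Let $z$ be a $\rho$-leader of $F$, let $g\ge0$, and put $F'=F+\langle g,\cdot\rangle$. For every $w\in K$:*

*(a) $h^2(w,z)\le2\eta\,(F(w)-F(z)+2\rho)$;*

*(b) $F'(z)-F'(w)\le2\eta\langle z,g^2\rangle+2\rho$;*

*(c) if $g\in[0,1]^d$, then $F'(z)-F'(w)\le\eta L/2+\rho+2\sqrt{L\eta\rho}$.*

### 4.2. Extrapolating Policies

Given $w,z\in K^\circ$ and $A\ge1$, write $\pi=\pi_w$ and $\theta=\pi_z/\pi-1$. Let $\chi$ be $A\theta$ clipped coordinatewise to $[-1/4,1/4]$. Define

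$$\hat\theta(x,a)=\chi(x,a)-\sum_{a'}\pi(x,a')\chi(x,a'),\qquad\hat\pi=\pi\,(1+\hat\theta).\tag{8}$$

Then $|\hat\theta|\le1/2$ and $\hat\pi$ is a policy. Set $\mathrm{Ext}(w,z,A)=\mu^{\hat\pi}$. To play this point the learner needs only $\hat\pi$, which takes $O(d)$ time and does not involve $P$.

**Lemma 6.** *For all $\ell\in[0,1]^d$,*

$$\big|\langle\ell,\mu^{\hat\pi}-w-A(z-w)\rangle\big|\le9LA^2D_c(w,z).$$

*Hence (8) defines a $\kappa$-extrapolator with $\kappa=9L\eta/\lambda$.*

The ratios $z(u)/w(u)$ are unrestricted here. This is why the number of states stays out of $\kappa$.

### 4.3. Regret and Running Time

Set

$$\eta=\sqrt{2\lambda\Lambda/T},\qquad\rho=\frac1{300LT^2},$$

and let $J\ge 0$ be the largest integer with $16\kappa J2^J\le\varepsilon$ and $2^J\le T$. If $\eta\ge1$, the regret bounds below exceed $LT$ and the learner just follows the uniform policy. Otherwise it runs the algorithm of Section 3.2 with (7) and (8).

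**Theorem 7 (Full information, oblivious adversary).** *For every LF-SSP with known transitions, every $T$, every $\varepsilon\in(0,1]$ and every $\lambda\in[1,L]$, the block schedule satisfies*

$$\mathbf R_T\le(1+\varepsilon)L\sqrt{2\lambda T\Lambda}+1 .$$

*On every run it performs*

$$O\big(\varepsilon^{-1}\lambda^{-3/2}L^2\sqrt{T\Lambda}\,\mathcal L^3\big)$$

*sweeps in total, and $O(dT)$ other operations.*

For $\lambda=1$, the term $L\sqrt{2T\Lambda}$ is the bound that the standard analysis gives for mirror descent with $T$ exact projections. Put $T_0=L^4\Lambda\mathcal L^6/\varepsilon^2$. With $\lambda=1$, the average time per episode is $O(m)$ when $T\ge T_0$. It is $O(d)$, the time needed to read $\ell_t$, when $T\ge(m/d)^2T_0$.

Larger values of $\lambda$ cover shorter runs.

**Corollary 8 (Linear average time for every $T$).** *In the setting of Theorem 7, there is a learner with total running time $O(mT)$ and*

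$$\mathbf R_T=O\big(L\sqrt{T\Lambda}+L^{5/3}T^{1/3}\Lambda^{2/3}\mathcal L^4\big).$$

The block schedule relies on the costs being independent of $U$. The independent schedule removes this requirement. Call the adversary *adaptive* if $\ell_t$ may depend on everything that happened before episode $t$, but not on the randomness of episode $t$.

**Theorem 9 (Full information, adaptive adversary).** *Use the independent schedule with $\lambda=1$ and $\varepsilon\in(0,1]$. Let $C_t$ be the cost actually paid in episode $t$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\sum_{t=1}^TC_t-\min_{\mu\in K}\sum_{t=1}^T\langle\ell_t,\mu\rangle\le(1+\varepsilon)L\sqrt{2T\Lambda}+L\sqrt{\tfrac T2\ln\tfrac1\delta}+1 .$$

*The expected number of sweeps is $O(\varepsilon^{-1/2}L^{3/2}T^{3/4}\Lambda^{1/4}\mathcal L^{3/2})$, and the other work is $O(dT)$.*

The expected average time per episode is therefore $O(m)$ once $T\ge L^6\Lambda\mathcal L^6/\varepsilon^2$.

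## 5. Learning under Bandit Information in LF-SSP

Under bandit feedback the minimax regret is $\sqrt{LdT}$ up to logarithmic factors (Zimin & Neu, 2013). With one sweep per episode, Li & Tsuchiya (2026) obtain $\tilde O(\sqrt{L|\mathcal X|(L+|\mathcal A|)T})$, which matches it when $L\le|\mathcal A|$. An episode reveals only $L$ costs, however, so one may hope to spend $O(L)$ time on it.

We use the block schedule with $\lambda=\varepsilon=1$ and the same $\rho$. Set $\eta=\sqrt{L\Lambda/(20dT)}$, and let $J\ge0$ be the largest integer with

$$\eta J2^J(144L+20J)\le1\qquad\text{and}\qquad2^J\le T.$$

The costs are estimated by implicit exploration (Kocák et al., 2014):

$$g_t(u)=\frac{2\,\xi_t\,\mathbb I\{u\text{ is visited in episode }t\}}{w_{t,J}(u)+\eta}\,\ell_t(u).\tag{9}$$

Feedback is used only when $\xi_t=1$, in which case $w_{t,J}$ is played. This keeps the estimates independent of the block labels. Sampling from an outdated policy adds variance, and the term $-\alpha W$ in (5) pays for this too.

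**Theorem 10 (Bandit feedback, oblivious adversary).** *For every LF-SSP with known transitions and every $T$, this learner satisfies*

$$\mathbf R_T\le9\sqrt{LdT\Lambda}+1 .$$

*Its expected total running time is*

$$O\Big(LT+m\big(L+L^{5/2}\sqrt{T\Lambda/d}\big)\mathcal L^4\Big).$$

*In particular, the expected average time per transition is $O(1)$ when $T\ge L^3m^2\Lambda\mathcal L^8/d$.*

If $m=O(d)$, this threshold is $\tilde O(L^3d)$.

## 6. Conclusions

In loop-free MDPs with known transitions and full information, minimax expected regret against an oblivious adversary needs only $\tilde O(L^2\sqrt T)$ sweeps. So, when time is averaged over the run, the trade-off raised by Dick et al. (2014) disappears after a number of episodes that is polynomial in the horizon and polylogarithmic in the number of states.

Three questions remain open here: whether the term $L^{5/3}T^{1/3}$ in Corollary 8 is necessary, whether a similar burn-in is possible with a deadline of $O(m)$ operations in every episode, and whether the method extends to uniformly ergodic MDPs.

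## A. Proofs

### A.1. Proofs for Section 3

**Proof of Lemma 1.** Extend the run to $T'=2^J\lceil T/2^J\rceil\le2T$ rounds by setting $g_t=0$ and $w_t=w_T$ for $t>T$. Let $\phi_s=F_s(w_s)$ and

$$\Gamma_j=\sum_{i=0}^{T'/2^j-1}G\big(i2^j,(i+1)2^j\big).$$

For $j=0$ this agrees with the earlier definition.

We have $G(a,b)=\langle S_b-S_a,w_a\rangle-(\phi_b-\phi_a)$. Summing over the intervals of length $2^j$ gives

$$\sum_t\langle g_t,w_{t,j}\rangle=\phi_T-\phi_0+\Gamma_j .$$

By the definition of $v_t$,

$$\sum_t\langle g_t,v_t\rangle=\phi_T-\phi_0+(1+J\alpha)\Gamma_0-\alpha\sum_{j<J}\Gamma_j.\tag{10}$$

Next we compare $\sum_{j<J}\Gamma_j$ with $W$. Fix $j<J$, and split each aligned interval of length $2^{j+1}$ into two halves. If $t$ lies in a left half, then $s(t,j+1)=s(t,j)$, so $\Delta_{t,j}=2\rho$. If $t$ lies in a right half, then $s(t,j+1)$ and $s(t,j)$ are the endpoints of the corresponding left half. Hence

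$$\sum_{t\le T'}\Delta_{t,j}=2^j\sum_{\text{left halves }(a,b]}G(a,b)+2\rho T'.$$

There are $T'/2^{j+1}$ right halves, and each has $G\ge-\rho$. The right-hand side is therefore at most $2^j\Gamma_j+\frac52\rho T'\le2^j\Gamma_j+5\rho T$. Since $\Delta_{t,j}\ge0$, we obtain

$$W\le\sum_{j<J}\Gamma_j+10\rho T .$$

By (3), $\phi_T\le F_T(w)+\rho$, so $\phi_T-\phi_0\le\langle S_T,w\rangle+D/\eta+\rho$. Substituting these two bounds into (10), and using $J\alpha\le\varepsilon$ and $\alpha\le1$, proves (5).

For (6), fix $t$ and write $\delta_j=w_{t,j}-w_{t,j+1}$. Then $v_t=w_{t,J}+\sum_{j<J}\gamma_j\delta_j$ and $w_{t,j+1}=w_{t,J}+\sum_{j<i<J}\delta_i$. Consequently

$$p_Jw_{t,J}+\sum_{j<J}p_j(w_{t,j+1}+A_j\delta_j)=w_{t,J}+\sum_{j<J}\Big(p_jA_j+\sum_{i<j}p_i\Big)\delta_j=v_t .$$

Now (4) and $A_j\le2/p_j$ give

$$\langle\ell_t,y_t-v_t\rangle\le\kappa\sum_{j<J}p_jA_j^2\Delta_{t,j}\le16\kappa2^J\sum_{j<J}2^{-j}\Delta_{t,j}.$$

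Summing over $t$ proves (6). ∎

**Proof of Lemma 3.** A block with label $j$ needs only the leaders at multiples of $2^j$, beginning at the start of the block. There are at most $2^{J-j}$ of them. Any $2^{J+1}$ consecutive blocks use each residue once, so together they need at most

$$\sum_{j<J}2^j2^{J-j}+2^J+1\le(J+2)2^J$$

leaders. The bound in expectation follows because each block has a uniform residue. The sure bound follows by covering the blocks with $\lceil n/2^{J+1}\rceil$ such groups.

For the independent schedule, consider an aligned interval of length $2^j$. All its rounds with $N_t=j$ use the same leaders, of which there are at most two. Such a round occurs with probability at most $\min\{1,2^jp_j\}$, and there are at most $2T/2^j$ intervals. Since $p_j\le2^{j-J}$ for all $j\le J$, the expected count is at most

$$4T\sum_{j\le J}\min\{2^{-j},2^{j-J}\}=O(T2^{-J/2}).\qquad∎$$

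### A.2. Proofs for Section 4

**Proof of Lemma 4.** Let $f=\eta F$ and $f_i(\mu)=\langle c_i,\mu\rangle+bR_c(\mu)$. Expanding $c_i$ shows that

$$f_i(\mu)=f(\mu)-D_s(\mu,\mu^i)+LD_c(\mu,\mu^i).$$

By (1),

$$f(\mu)\le f_i(\mu)\le f(\mu)+LD_c(\mu,\mu^i).\tag{11}$$

The recursion (7) gives

$$c_i(x,a)=V(x)-\sum_{x'}P(x'|x,a)V(x')-b\ln\pi^{i+1}(x,a).$$

When this is summed against $\mu\in K$, the terms involving $V$ telescope to the expected value of $V$ at the initial state, which does not depend on $\mu$. Thus

$$f_i(\mu)=f_i(\mu^{i+1})+bD_c(\mu,\mu^{i+1}).$$

Together with (11), this yields, for every $w\in K$,

$$f(\mu^{i+1})+bD_c(w,\mu^{i+1})\le f(w)+LD_c(w,\mu^i).\tag{12}$$

Taking $w=\mu^i$ shows that $f(\mu^i)$ is nonincreasing in $i$.

Fix $w$ and $k$, and put $e_i=\lambda D_c(w,\mu^i)-f(w)+f(\mu^k)$. For $i<k$ we may replace $f(\mu^{i+1})$ by $f(\mu^k)$ in (12). Since $b=\lambda+L$, the resulting inequality is $e_{i+1}\le(L/b)e_i$. Moreover,

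$$e_0\le\lambda D_c(w,\mu^0)+f(\mu^0)-f(w)\le\lambda L\ln d+\eta L\|S\|_\infty+\lambda L\ln d .$$

As $(L/b)^k\le e^{-k\lambda/b}$, the assumption on $k$ gives $e_k\le\eta\rho$. This is (3) for $z=\mu^k$. All the policies $\pi^i$ have full support, so $\mu^k\in K^\circ$. ∎

**Proof of Lemma 5.** Let $z^*$ minimize $F$ over $K$. We first check that $z^*\in K^\circ$. Suppose it has a zero coordinate, and move a small fraction $\sigma$ of the way towards a point of $K^\circ$. This changes $R_c+R_s$ by $c\,\sigma\ln\sigma+O(\sigma)$ for some $c>0$. The remaining terms of $\eta F$ are convex and increase by at most $O(\sigma)$. This contradicts minimality.

First-order optimality now gives, for all $w\in K$,

$$\eta\big(F(w)-F(z^*)\big)\ge(D_c+D_s)(w,z^*)\ge h^2(w,z^*).\tag{13}$$

By (3), $F(z)-F(z^*)\le\rho$, so $h^2(z,z^*)\le\eta\rho$.

(a) We have

$$h^2(w,z)\le2h^2(w,z^*)+2h^2(z,z^*)\le2\eta(F(w)-F(z)+\rho)+2\eta\rho .$$

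(b) Coordinatewise, $z-w\le2\sqrt z(\sqrt z-\sqrt w)$. Since $g\ge0$, Young's inequality gives

$$\langle g,z-w\rangle\le2\eta\langle z,g^2\rangle+\frac{h^2(w,z)}{2\eta}.$$

Apply (a) to the last term.

(c) By (13),

$$F'(w)-F'(z^*)\ge\langle g,w-z^*\rangle+\frac1\eta\sum_u\Big(w(u)\ln\frac{w(u)}{z^*(u)}-w(u)+z^*(u)\Big).$$

Over all $w\ge0$, the right-hand side is minimized at $w=z^*e^{-\eta g}$. Its value there is $\eta^{-1}\langle z^*,1-e^{-\eta g}-\eta g\rangle\ge-\eta L/2$. Finally, by Cauchy–Schwarz,

$$F'(z)-F'(z^*)\le\rho+\|z-z^*\|_1\le\rho+2\sqrt L\,h(z,z^*)\le\rho+2\sqrt{L\eta\rho}.\qquad∎$$

**Proof of Lemma 6.** For $y>-1$ let $\psi(y)=y-\ln(1+y)=\int_0^y\frac{s}{1+s}\,ds$. The integral shows that

$$\min\{y^2,|y|\}\le4\psi(y)\quad(y>-1),\qquad\psi(y)\le y^2\quad(y\ge-\tfrac12).\tag{14}$$

All expectations in this proof are over a trajectory $(u_1,\dots,u_L)$ of $\pi$. Put $C=\sum_l\ell(u_l)\in[0,L]$. For $\vartheta:\mathcal U\to\mathbb R$ put $X(\vartheta)=\sum_l\vartheta(u_l)$. Call $\vartheta$ *centered* if $\sum_a\pi(x,a)\vartheta(x,a)=0$ for all $x$. In that case $\mathbb EX(\vartheta)=0$.

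*Step 1: linearization.* Let $\vartheta>-1$ be centered, and let $w^\vartheta$ be the occupation measure of the policy $\pi(1+\vartheta)$. The likelihood ratio of its trajectories is $Z=\prod_l(1+\vartheta(u_l))$. Hence $\langle\ell,w^\vartheta-w\rangle=\mathbb E[C(Z-1)]$. We use the identity

$$Z-1-X(\vartheta)=\psi(Z-1)-\sum_l\psi(\vartheta(u_l)).$$

Both $\psi(Z-1)$ and the sum are nonnegative. Since $\mathbb EZ=1$ and $\mathbb EX(\vartheta)=0$, both have expectation

$$\mathbb E[-\ln Z]=D_c(w,w^\vartheta)=\langle w,\psi(\vartheta)\rangle .$$

After multiplication by $C$, each has expectation in $[0,L\langle w,\psi(\vartheta)\rangle]$. Therefore

$$\big|\langle\ell,w^\vartheta-w\rangle-\mathbb E[CX(\vartheta)]\big|\le L\langle w,\psi(\vartheta)\rangle.\tag{15}$$

*Step 2: clipping.* Both $\theta$ and $\hat\theta$ are centered, with $w^\theta=z$ and $w^{\hat\theta}=\mu^{\hat\pi}$. Write $H=D_c(w,z)=\langle w,\psi(\theta)\rangle$. Applying (15) twice bounds the quantity in the lemma by

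$$L\langle w,\psi(\hat\theta)\rangle+ALH+\big|\mathbb E[CX(\hat\theta-A\theta)]\big|.\tag{16}$$

Let $\zeta=\chi-A\theta$, so that $|\zeta|=(A|\theta|-\frac14)_+$. Using $y-\frac14\le y^2$, both $|\zeta|$ and $\chi^2$ are at most

$$\min\{A^2\theta^2,A|\theta|\}\le4A^2\psi(\theta),$$

where the last step uses (14) and $A\ge1$.

Centering at each state does not increase the second moment. Hence, by (14),

$$\langle w,\psi(\hat\theta)\rangle\le\langle w,\hat\theta^2\rangle\le\langle w,\chi^2\rangle\le4A^2H.$$

The function $\hat\theta-A\theta$ is $\zeta$ centered at each state. We may thus replace $C$ by $C-L/2$ in the last term of (16), which is then at most

$$\tfrac L2\langle w,|\hat\theta-A\theta|\rangle\le L\langle w,|\zeta|\rangle\le4LA^2H .$$

In total, (16) is at most $(8A^2+A)LH\le9LA^2H$. ∎

**Proof of Theorem 7.** We may assume $\eta<1$. Lemma 5(c) gives $\Gamma_0^+\le T(\eta L/2+\rho+2\sqrt{L\rho})$. By Theorem 2 and Lemma 6, for every cost sequence and every $w\in K$,

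$$\sum_t\langle\ell_t,y_t-w\rangle\le\frac{\lambda L\Lambda}\eta+(1+\varepsilon)\frac{\eta LT}2+13\rho T+4T\sqrt{L\rho}\le(1+\varepsilon)L\sqrt{2\lambda T\Lambda}+1.\tag{17}$$

Here we used $13\rho T+4T\sqrt{L\rho}\le17T\sqrt{L\rho}\le1$.

Against an oblivious adversary the leaders are deterministic, and $N_t$ has distribution $(p_j)$. So $\mathbb E[\mu^{\pi_t}]=y_t$, and the regret bound follows.

For the running time, note that $\kappa T=9L\sqrt{2T\Lambda/\lambda}\ge1$ and $\kappa^2T\ge1$. By the maximality of $J$,

$$T/2^J\le2+32\kappa T(J+1)/\varepsilon=O(\kappa T\mathcal L/\varepsilon).\tag{18}$$

If $J\ge1$, then also $2^J\le1/\kappa\le\kappa T$. By Lemma 3, every run computes $O(\kappa T\mathcal L^2/\varepsilon)$ leaders. By Lemma 4, each takes $O(L\mathcal L/\lambda)$ sweeps. The product is the stated count. Updating $S_t$, forming (8) and sampling actions take $O(d)$ time per episode. ∎

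**Proof of Corollary 8.** Take $\varepsilon=1$ and $\lambda=\max\{1,(L^4\Lambda\mathcal L^6/T)^{1/3}\}$.

If $\lambda\le L$, Theorem 7 gives $O(T)$ sweeps and regret $O(L\sqrt{T\Lambda}+L^{5/3}T^{1/3}\Lambda^{2/3}\mathcal L)$.

If $\lambda>L$, then $T<L\Lambda\mathcal L^6$. The uniform policy then has regret at most $LT\le L^{5/3}T^{1/3}\Lambda^{2/3}\mathcal L^4$. ∎

**Proof of Theorem 9.** Again we may assume $\eta<1$. Inequality (17) holds for every cost sequence, and so for the realized one. Given the past and $\ell_t$, the cost $C_t$ lies in $[0,L]$ and has mean $\langle\ell_t,y_t\rangle$. The Hoeffding–Azuma inequality gives the regret bound.

By Lemma 3 and (18), the expected number of leaders is

$$O\big(\sqrt{T\cdot T/2^J}\big)=O\big(T\sqrt{\kappa\mathcal L/\varepsilon}\big),\qquad\kappa=9L\sqrt{2\Lambda/T}.$$

Each takes $O(L\mathcal L)$ sweeps. Storing the sums $S_{s(t,j)}$ and the remaining work take $O(dT)$ time. ∎

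### A.3. Proof for Section 5

**Proof of Theorem 10.** Let $\mathbb E_t$ denote expectation given $g_1,\dots,g_{t-1}$. These vectors determine $w_{t,j}$, $v_t$ and $y_t$.

*The mean play.* By (9), the distribution of $g_t$ given $U,g_1,\dots,g_{t-1}$ depends only on $w_{t,J}$ and the fixed vector $\ell_t$. By induction, $(g_1,\dots,g_{t-1})$ is independent of $U$. The coin $\xi_t$ is fresh, so $N_t$ has conditional distribution $(p_j)$, and $\mathbb E_t[\mu^{\pi_t}]=y_t$.

*Bias and variance.* Put

$$\bar\ell_t=\mathbb E_t[g_t]=\frac{w_{t,J}\,\ell_t}{w_{t,J}+\eta}\le\ell_t,\qquad r_t=\sum_u\frac{w_{t,0}(u)}{w_{t,J}(u)+\eta}.$$

The leaders are nonnegative and $J\alpha\le1$, so $v_t\le2w_{t,0}$ coordinatewise. This and (9) give

$$\langle\ell_t-\bar\ell_t,v_t\rangle\le2\eta r_t,\qquad\mathbb E_t\langle w_{t,0},g_t^2\rangle\le2r_t .$$

By Lemma 5(b), $\mathbb E\,\Gamma_0^+\le4\eta\,\mathbb E\sum_tr_t+2\rho T$.

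For any fixed $w\in K$,

$$\langle\ell_t,y_t-w\rangle\le\langle\ell_t,y_t-v_t\rangle+\langle\ell_t-\bar\ell_t,v_t\rangle+\mathbb E_t\langle g_t,v_t-w\rangle .$$

Sum over $t$ and apply Lemma 1 with $\kappa=9L\eta$ and $\varepsilon=1$:

$$\mathbf R_T\le\frac{L\Lambda}\eta+10\eta\,\mathbb E\sum_tr_t+\big(144L\eta2^J-\alpha\big)\mathbb EW+15\rho T.\tag{19}$$

*The outdated sampling policy.* Coordinatewise, $w_{t,0}\le2w_{t,J}+2(\sqrt{w_{t,0}}-\sqrt{w_{t,J}})^2$. Using the triangle inequality for $h$, Cauchy–Schwarz and Lemma 5(a),

$$\eta r_t\le2\eta d+2h^2(w_{t,0},w_{t,J})\le2\eta d+2J\sum_{j<J}h^2(w_{t,j+1},w_{t,j})\le2\eta d+4\eta J\sum_{j<J}\Delta_{t,j}.$$

Since $\sum_t\sum_{j<J}\Delta_{t,j}\le2^{J-1}W$, we get $\eta\sum_tr_t\le2\eta dT+2\eta J2^JW$. Substituting into (19),

$$\mathbf R_T\le\frac{L\Lambda}\eta+20\eta dT+\big(\eta2^J(144L+20J)-\alpha\big)\mathbb EW+1 .$$

If $J=0$, then $W=0$. Otherwise $\alpha=1/J$, and the coefficient of $\mathbb EW$ is nonpositive by the choice of $J$. The first two terms sum to $2\sqrt{20LdT\Lambda}\le9\sqrt{LdT\Lambda}$.

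*Running time.* The maximality of $J$ gives $n=O(1+\eta TL\mathcal L^2)$. By Lemma 3, the expected number of leaders is $O(\mathcal L+L^{3/2}\sqrt{T\Lambda/d}\,\mathcal L^3)$. Since $\eta\|S_t\|_\infty\le2T$, each takes $O(mL\mathcal L)$ time by Lemma 4.

Whenever it computes a leader, the learner also forms the policy (8), if needed, and builds alias tables for sampling actions (Vose, 1991). This takes $O(d)$ time. Between these updates, an episode chooses one of two stored policies, samples $L$ actions in $O(1)$ time each, and changes at most $L$ coordinates of $S_t$. Adding these costs gives the stated bound. The final claim follows from it because $m\ge d$. ∎
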